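# Blind Schedules and the Value of Monitoring in Collapsing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Collapsing Bandit, a visit both treats a patient and reveals the patient's state. We ask how much of the benefit of an optimal policy is due to the second role. We measure this by the *adaptivity gap*: the optimal intervention benefit divided by that of the best *blind* schedule, which ignores every observation. We prove three results. (i) Under arbitrary scheduling constraints, any policy run on simulated observations keeps a fraction $1-(P^a_{1,1}-P^a_{0,1})$ of its benefit. (ii) Under a fixed daily budget, the worst-case gap of any family of arms lies between $\gamma$ and $1+\gamma$, where $\gamma$ is an explicit function of the transition probabilities. Arms with non-increasing belief have $\gamma=1$, and on them a weighted lottery earns half of the optimum. On split-belief arms the gap is unbounded. (iii) If visits help the bad state at least as much as the good state, the worst-case gap is exactly $1+\gamma$ when each day is constrained separately, and exactly $1+2\gamma$ when constraints may link days. All of these constants are best possible.

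## 1 Introduction

**Motivation.** A health worker who visits a patient encourages adherence and also learns whether the patient is adhering. Mate, Killian, Xu, Perrault and Tambe [11] introduced Collapsing Bandits to plan such visits, and gave a fast implementation of Whittle's index policy [14], called Threshold Whittle. To use the observations, a program must record the outcome of each visit and replan every day. A program that publishes its calendar in advance avoids this work. We ask how much it loses.

The experiments in [11] show a wide margin between Threshold Whittle and uniformly random visits. That margin has two possible sources: knowing each patient's transition probabilities, and reacting to what is observed. We isolate the second by comparing the optimal policy with the best schedule that knows the probabilities and sees nothing.

The answer turns on a distinction that appears in [11] as a technical condition. Their index computation is certified for forward threshold optimal arms with *non-increasing belief* (NIB), and not for *split belief* (SB) arms. We show that under their budget constraint, observations are worth at most a factor of two on NIB arms, and can be worth an arbitrarily large factor on SB arms.

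Our contributions are (i) a guarantee for blind schedules that holds for all arms and all constraints, (ii) a closed-form quantity that determines the worst-case value of monitoring up to an additive one, with an efficient blind policy achieving the bound, and (iii) exact worst-case gaps for three classes of constraints, collected in Table 1.

## 2 Collapsing Bandits

There are $N$ arms and days $t=0,1,\dots$. Each arm has a latent state $s_t\in\{0,1\}$, where $1$ is good and earns reward one. If the arm is visited ($a_t=1$), the planner observes $s_t$ and the arm moves according to a matrix $P^a$. Otherwise nothing is observed and the arm moves according to $P^p$. The matrices are known and may differ between arms. We omit the arm index $n$ when possible.

As in [11], all transition probabilities are positive, and so are
$$\lambda=P^p_{1,1}-P^p_{0,1},\qquad \mu=P^a_{1,1}-P^a_{0,1},\qquad \Delta_s=P^a_{s,1}-P^p_{s,1}\quad(s=0,1).$$
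Let $x=P^p_{0,1}/(1-\lambda)$ be the passive equilibrium probability of the good state, and let $y=1-x$. Arms start independently in this equilibrium, as in a cohort that has not yet been treated.

The *benefit* of a policy to an arm on day $t$ is $A_t=\Pr(s_t=1)-x$, its gain over never acting. We use three criteria:

- the finite-horizon benefit $S_T=\sum_{t=1}^T A_t$;
- the discounted benefit $(1-\beta)\sum_{t\ge0}\beta^tA_{t+1}$, for $0<\beta<1$;
- the average benefit $\liminf_T S_T/T$, which we refer to as $\beta=1$.

We write $V(\pi)$ for the benefit of policy $\pi$ summed over arms. Up to normalization, this is the intervention benefit of [11]. A multiplicative guarantee for benefit implies the same guarantee for total reward.

**Related work.** The closest work is ProbFair, by Herlihy et al. [7]. It visits each collapsing arm with a fixed probability in order to ensure fairness. They compute the stationary reward of such a lottery, show that it is concave or convex in the visit probability, and optimize over lotteries. Their comparison with policies that use observations is empirical. Theorem 2 supplies a tight guarantee for their program when its fairness bounds are removed.

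Liu and Zhao [10] and Guha et al. [5] design index policies for two-state arms observed when played, the latter with a $(2+\epsilon)$-approximation guarantee. These policies use their observations. Grünewälder and Khaleghi [4] bound the additive loss of playing one fixed arm when rewards are weakly dependent and unaffected by actions. Niño-Mora and Pellitero García [13] study adherence with visits that reset the state. That is the boundary case $\mu=0$, where beliefs do not depend on observations. Factor-two guarantees for static randomized policies are known for reusable resources [9] and age of information [8], and inequality (8) below is in the same spirit.

We borrow two constructions. Following an adaptive policy along a simulated path is due to Gupta et al. [6]. Replacing correlated choices by independent ones with the same marginals underlies the correlation gap [1]. For submodular probing of *independent* elements, the adaptivity gap is $e/(e-1)$ under a matroid constraint [2] and $2$ under prefix-closed constraints [3]. Those theorems do not apply here, because observations are correlated over time and depend on earlier actions. The corresponding constants in our setting turn out to be $2$ and $3$.

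## 3 Blind Schedules

A *constraint* is a set of allowed schedules $(a_t(n))_{t,n}$. A policy is feasible if its schedule is allowed almost surely. We consider three nested classes.

- A *fixed budget* allows at most $k\le N$ visits each day.
- A *daily constraint* prescribes, for each day, any family of allowed sets of arms. Examples are varying staff levels and limits on a worker's route.
- An *arbitrary constraint* may also link days, as monthly quotas and spacing rules do.

**Definition 1 (Adaptivity gap).** A policy is *blind* if its schedule, possibly random, is drawn in advance and independently of the arms. The *adaptivity gap* is the supremum of $V$ over feasible policies divided by its supremum over feasible blind policies.

**Definition 2 (Replay and resampling).** The *replay* of $\pi$ runs $\pi$ on an independent simulated cohort and applies the resulting schedule to the real cohort. The *resampling* of $\pi$ draws the set visited on each day $t$ from the law of the set that $\pi$ visits on day $t$, independently across days.

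Both policies are blind. Replay preserves every constraint, and resampling preserves daily constraints.

**Effect Representation.** Define
$$c=x\Delta_1+y\Delta_0,\qquad d=\lambda-\mu=\Delta_0-\Delta_1,\qquad h_\omega=P^a_{\omega,1}-x .$$
Direct substitution gives
$$\Delta_\omega=c-d(\omega-x),\qquad h_\omega=c+\mu(\omega-x),\qquad dy=c-\Delta_1<c. \tag{1}$$
The belief $u$ days after observing $\omega$ is $x+\lambda^{u-1}h_\omega$. Since $h_1>0$, an arm is NIB in the sense of [11] exactly when its *split*
$$\sigma=\max\{0,\;x-P^a_{0,1}\}=\max\{0,-h_0\}$$
is zero. Otherwise it is SB.

We call an arm *restorative* if $d\ge0$ and *preventive* if $d<0$. The forward threshold condition of [11, Thm. 2] implies the former, and their reverse threshold condition [11, Thm. 3] implies the latter.

Let $x+z_t$ be the probability that $s_t=1$, given the planner's earlier observations and random seed. Then $z_0=0$. A passive day gives $z_{t+1}=\lambda z_t$, and a visit gives $z_{t+1}=h_{s_t}$. The expected *effect* $f_t$ of day $t$ determines the benefit through
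$$f_t=\mathbb E[a_t\Delta_{s_t}]=\mathbb E[a_t(c-dz_t)],\qquad A_{t+1}=\lambda A_t+f_t. \tag{2}$$

For a blind policy, let $x+e_t$ be the probability that $s_t=1$ given only the schedule. Then
$$e_0=0,\qquad e_{t+1}=\lambda e_t+a_t(c-de_t),\qquad f_t=\mathbb E[a_t(c-de_t)]. \tag{3}$$
Here $c-de_t$ is an average of $\Delta_0$ and $\Delta_1$, so it is positive and $0\le e_t\le y$. The maps $e\mapsto\lambda e$ and $e\mapsto c+\mu e$ are increasing, so adding visits never hurts a blind schedule. Our fixed-budget results therefore also hold if exactly $k$ visits are required, since the adaptive policies in our fixed-budget examples use their whole budget.

**Lemma 1.** *Let $F_T=\sum_{t<T}f_t$ and $F'_T=\sum_{t<T}f'_t$ be the cumulative effects of two policies on an arm. If $F_T\le RF'_T$ for all $T$, then the first benefit is at most $R$ times the second under all three criteria.*

*Proof.* By (2), $S_T=\lambda S_{T-1}+F_T$, so $S_T\le RS'_T$ by induction. The discounted benefit equals $(1-\beta)^2\sum_{T\ge1}\beta^{T-1}S_T$, and the average case follows by taking lower limits. ∎

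## 4 Blind Schedules: Guarantees and Adaptivity Gaps

Our first bound needs no assumption on the arms or the constraint. Complete proofs of all theorems are in the appendices.

**Theorem 1.** *Under all three criteria, the replay of any policy $\pi$ gives each arm at least $1-\mu$ times the benefit that $\pi$ gives it.*

*Proof Sketch.* The effect of a visit is the sum of two terms. The first depends only on the time since the previous visit, so the replay also earns it. The second is at most $\mu$ times the effect of the previous visit. ∎

Intuitively, an observation describes the state before the visit, and only a fraction $\mu$ of that information survives the visit.

This has a consequence for the forward threshold condition of [11, Thm. 2], which reads $\lambda(1+\beta\mu)(1-\beta)\ge\mu$. Since $\lambda<1$, the condition forces
$$1-\mu\ \ge\ \frac{\beta^2}{1-\beta+\beta^2}.$$
On arms satisfying it with $\beta=0.95$, Threshold Whittle keeps more than $94\%$ of its benefit when all of its observations are simulated.

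**A Weighted Lottery for Fixed Budgets.** Theorem 1 weakens as $\mu\to1$. For such persistent arms the relevant quantity is the following.

**Definition 3 (Search gain).** For $0<\beta\le1$, the *search gain* of an arm is
$$\gamma_\beta=1+\frac{\beta\sigma|d|}{c}\times\begin{cases}\dfrac{y}{1-\beta\sigma}&\text{if the arm is restorative,}\\[2ex]\dfrac{y-\beta h_1}{(1-\beta\lambda)(1-\beta h_1)}&\text{if it is preventive.}\end{cases}$$
We write $\gamma$ for $\gamma_1$.

Since $y-h_1=P^a_{1,0}>0$, we have $\gamma_\beta\ge1$, with equality on all NIB arms. We will see that $\gamma_\beta$ is the factor by which observations raise the best attainable effect *per visit*.

A *lottery* visits arm $n$ with probability $r_n$, independently across days. If $\sum_nr_n\le k$, dependent rounding realizes these probabilities with at most $k$ visits each day, as in [7]. By (2), a lottery has $A_{t+1}=(\lambda-rd)A_t+rc$, so its discounted or average benefit to an arm is
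$$G(r)=\frac{rc}{1-\beta\lambda+\beta rd}. \tag{4}$$
This function is increasing. It is concave for restorative arms and convex for preventive arms. Algorithm 1 treats the two groups separately, following [7].

> **Algorithm 1: Weighted lottery**
> 1. Sort the preventive arms in decreasing order of $G_n(1)$.
> 2. For each $j$ from $0$ to the smaller of $k$ and the number of preventive arms:
>    - set $r_n=1$ on the first $j$ preventive arms and $r_n=0$ on the other preventive arms;
>    - maximize the concave sum $\sum G_n(r_n)$ over the restorative arms, subject to $r_n\in[0,1]$ and $\sum r_n\le k-j$.
> 3. Return the best lottery found.

**Theorem 2.** *Consider any Collapsing Bandit with a fixed budget, and let $0<\beta\le1$. Let $g$ be the largest $\gamma_\beta$ among the arms, and let $W$ be the benefit of Algorithm 1. Every feasible policy satisfies*
$$V(\pi)\le(1+g)\,W.$$
*If all arms are preventive, then $V(\pi)\le gW$.*

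*Proof Sketch.* The benefit to an arm is limited by the effect per visit and by saturation. For restorative arms, (4) is a harmonic combination of these two limits. Preventive arms are best visited always or never. At most one of them is fractional, and we round it by rescaling the visits to the restorative arms. ∎

On NIB arms the lottery thus earns half of the optimal benefit for every $N$ and $k$. If the arms are also preventive, it is exactly optimal to visit the same $k$ patients forever. The proof also gives a comparison with the fully observing Oracle of [11].

**Corollary 1.** *If all arms are restorative, then $W$ is at least $y_{\min}/(1+y_{\min})$ times the benefit of any policy with the same budget that observes all latent states, where $y_{\min}=\min_ny_n$.*

**Beyond Fixed Budgets.** For restorative arms, the search gain controls the gap under every constraint.

**Theorem 3.** *Under all three criteria, the resampling of any policy $\pi$ gives each restorative arm at least $1/(1+\gamma)$ times the benefit that $\pi$ gives it. If the arm is also NIB, the factor $1/2$ holds on each day separately.*

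*Proof Sketch.* We assign a value to knowing that an arm is worse than its equilibrium. With this value included, no visit is worth more than $\gamma c$. A blind visit falls short of the required share only when the arm is already so well treated that the blind policy has a surplus to spend. ∎

**Theorem 4.** *Under all three criteria, the replay of any policy $\pi$ gives each restorative arm at least $1/(1+2\gamma)$ times the benefit that $\pi$ gives it.*

*Proof Sketch.* We use a potential function of the simulated belief and the real belief. It pays for the visits that help the simulated patient while the real patient is already good. ∎

In particular, any policy keeps a third of its benefit on restorative NIB arms when its observations are simulated, however persistent the arms are.

## 5 Worst-Case Evaluation

We now show analytically that these guarantees cannot be improved.

### 5.1 Large Cohorts of a Given Arm

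**Theorem 5.** *Fix any arm and any $0<\beta\le1$. With $N$ copies of the arm and $k=1$, the adaptivity gap is at least $\gamma_\beta-o(1)$ as $N\to\infty$.*

*Proof Sketch.* Cycle through the arms, and stay with an arm while it is observed in the state where visits help more. This is the round-robin rule known from channel sensing [15]. ∎

By Theorems 2 and 5, the worst-case fixed-budget gap over cohorts drawn from *any* family of arms lies between $\sup\gamma_\beta$ and $1+\sup\gamma_\beta$. Monitoring has bounded value on a family exactly when its search gain is bounded.

### 5.2 Extremal Domains

**Theorem 6.** *For every $\bar\mu\in(0,1)$ and $g\ge1$, the supremum of the adaptivity gap is as shown in Table 1. The first column refers to the average criterion. In the other columns the supremum is also over the three criteria. For $g=1$, the last three rows are unchanged if all arms are required to be NIB.*

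| Arms | Fixed budget | Daily constraint | Arbitrary constraint |
|---|---|---|---|
| Any, $\mu\le\bar\mu$ | $1/(1-\bar\mu)$ | $1/(1-\bar\mu)$ | $1/(1-\bar\mu)$ |
| Restorative, $\gamma\le g$ | $1+g$ | $1+g$ | $1+2g$ |
| Preventive, $\gamma\le g$ | $g$ | $\infty$ | $\infty$ |
| Any, $\gamma\le g$ | $1+g$ | $\infty$ | $\infty$ |

*Table 1: The worst-case value of monitoring.*

*Proof Sketch.* We use three domains. (i) Patients lapse slowly and need many visits to recover. An observing planner stops at recovery, while a blind one keeps visiting patients who have recovered. This gives $1+g$. (ii) On the same patients, a constraint built for the purpose prevents blind schedules from improving on replay. This gives $1+2g$. (iii) With preventive arms, one day of mass screening followed by a small budget gives $1/(1-\mu)$, even for NIB arms. ∎

## 6 Conclusion

Under a fixed budget, observations help in two ways. They locate the patients for whom a visit is most effective, which is worth the factor $\gamma$ and requires split beliefs. They also prevent redundant visits, which adds at most one to that factor. A program can compute $\gamma$ and $\mu$ from its transition estimates, and so bound the return on daily reporting before building it. Our analysis assumes known parameters and two latent states. We leave open whether similar bounds hold for arms with more states [12].

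## Appendix A: Proof of Theorem 1

Run $\pi$ on the simulated cohort and fix an arm. Let $t_1<t_2<\cdots$ be its visit times and $\omega_j$ its simulated observations. Let $z_t$ be the simulated centered belief, and let $e_t$ follow (3) with the same schedule. Put
$$\phi_j=c-dz_{t_j},\qquad \phi'_j=c-de_{t_j}>0 .$$
By (2) and (3), the cumulative effects of $\pi$ and of its replay are
$$F_T=\mathbb E\sum_{t_j<T}\phi_j=\mathbb E\sum_{t_j<T}\Delta_{\omega_j},\qquad F'_T=\mathbb E\sum_{t_j<T}\phi'_j .$$

We have $\phi_1=\phi'_1=c$. For $j\ge2$, let $w_j=\lambda^{t_j-t_{j-1}-1}\in(0,1]$. Then
$$z_{t_j}=w_j\big(c+\mu(\omega_{j-1}-x)\big),\qquad e_{t_j}=w_j\big(c+\mu e_{t_{j-1}}\big).$$
Since $d=\lambda-\mu$, for all $w$ and $\xi$ we have
$$c-dw(c+\mu\xi)=c(1-\lambda w)+\mu w(c-d\xi).$$
Applying this identity to both beliefs gives
$$\phi_j=c(1-\lambda w_j)+\mu w_j\Delta_{\omega_{j-1}},\qquad \phi'_j=c(1-\lambda w_j)+\mu w_j\phi'_{j-1}.$$
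Hence $\phi_j\le\phi'_j+\mu\Delta_{\omega_{j-1}}$. Summing over the visits before $T$ and taking expectations yields $F_T\le F'_T+\mu F_T$. Lemma 1 completes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Define $c_\beta=c$ for restorative arms and $c_\beta=c(1-\beta\lambda)/(1-\beta\mu)$ for preventive arms. For $\beta<1$, write $\langle\xi_t\rangle=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E\xi_t$. By (2), the discounted benefit to an arm is $v=\langle f_t\rangle/(1-\beta\lambda)$.

**Lemma 2.** *Let $\beta<1$ and $r=\langle a_t\rangle$. Every policy has $\langle f_t\rangle\le\gamma_\beta c_\beta r$. Every blind policy has $\langle f_t\rangle\le c_\beta r$.*

*Proof.* Put $m=\langle a_tz_t\rangle$. Then
$$\langle f_t\rangle=cr-dm,\qquad \langle a_ts_t\rangle=xr+m,\qquad\langle a_t(1-s_t)\rangle=yr-m.$$
At the first visit, $z_t=0$. At a later visit, $z_t$ lies between $0$ and $h_\omega$, where $\omega$ was observed at the previous visit, at least one day earlier. Charging each visit to the previous one gives
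$$-\beta\sigma(yr-m)\ \le\ m\ \le\ \beta\big[h_1(xr+m)+\max\{h_0,0\}(yr-m)\big]. \tag{5}$$

*Restorative arms.* The left inequality gives $-m\le\beta\sigma yr/(1-\beta\sigma)$. Hence $cr-dm\le\gamma_\beta cr$.

*Preventive NIB arms.* The right inequality reads $m\le\beta(cr+\mu m)$. Hence
$$cr-dm\le cr+\frac{|d|\beta cr}{1-\beta\mu}=c_\beta r.$$

*Preventive SB arms.* The right inequality gives $m\le\beta xh_1r/(1-\beta h_1)$. Here $xh_1=c+y\sigma$ and $h_1=\mu-\sigma=c+\mu y$, so
$$\frac{xh_1}{1-\beta h_1}=\frac{c}{1-\beta\mu}+\frac{\sigma(y-\beta h_1)}{(1-\beta h_1)(1-\beta\mu)}.$$
Substitution gives $cr+|d|m\le\gamma_\beta c_\beta r$.

*Blind policies.* By (3), we may use $m=\langle a_te_t\rangle\ge0$ instead. This settles the case $d\ge0$. At any visit after the first, $e_t$ is at most $c$ plus $\mu$ times its value at the previous visit. Thus $m\le\beta(cr+\mu m)$, which settles the case $d<0$ as above. ∎

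*Proof of Theorem 2.* First let $\beta<1$. Suppose that $\pi$ gives arm $n$ benefit $v_n$ at visit rate $r_n=\langle a_t(n)\rangle$. Then $\sum_nr_n\le k$.

**Bounds for one arm.** Since $f_t\le\mathbb E\Delta_{s_t}=c-dA_t$, we have $A_{t+1}\le\mu A_t+c$. Together with Lemma 2, this gives
$$v\le\frac{g\,c_\beta\, r}{1-\beta\lambda},\qquad v\le\frac{c}{1-\beta\mu}=G(1). \tag{6}$$
For a preventive arm, the first inequality says
$$v\le g\,r\,G(1). \tag{7}$$
For a restorative arm and any $s\ge0$, we claim that
$$G(\min\{sr,1\})\ \ge\ \frac{s}{g+s}\,v. \tag{8}$$
This follows at once from (6) if $sr\ge1$ or $srv=0$. Otherwise, use (6) and $\beta d\le1-\beta\mu$ to obtain
$$\frac1{G(sr)}=\frac{1-\beta\lambda}{src}+\frac{\beta d}{c}\le\frac{g}{sv}+\frac1v ,$$
which is (8).

**Combining the arms.** If all arms are preventive, (7) bounds $V(\pi)$ by $g$ times the sum of the $k$ largest values $G_n(1)$. This sum is $W$.

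In general, write the total rate of the preventive arms as $j+\theta$, with $j$ an integer and $0\le\theta<1$. Among these arms, let $Q$ be the sum of the $j$ largest values $G_n(1)$. Let $q$ be the next largest value, or $0$ if there is none. Let $H$ be the total benefit of $\pi$ on the restorative arms. By (7),
$$V(\pi)\le g(Q+\theta q)+H .$$

Put $K=k-j$. The restorative arms have total rate at most $K-\theta$. If $K=0$, then $\theta=H=0$ and $W\ge Q$, so we are done.

Otherwise, put $w=g\theta/(1+g)$. Then $g(K-\theta)+K=(1+g)(K-w)$. Visit the best $j$ preventive arms every day, and apply (8) to the restorative arms with $s=K/(K-\theta)$. This shows that
$$W\ge Q+\frac{K}{(1+g)(K-w)}\,H .$$
If $\theta>0$, we may instead visit the best $j+1$ preventive arms and take $s=(K-1)/(K-\theta)$. This shows that
$$W\ge Q+q+\frac{K-1}{g(K-\theta)+K-1}\,H\ge Q+q+\frac{K-1}{(1+g)(K-w)}\,H .$$
Average the two bounds with weights $1-w$ and $w$, noting that $w=0$ when $\theta=0$. We get
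$$W\ge Q+wq+\frac{H}{1+g}\ge\frac{V(\pi)}{1+g}.$$

**Average criterion.** For a bounded sequence, the lower limit of the Cesàro means is at most the lower limit of the Abel means. So the average benefit of $\pi$ is at most the lower limit of its discounted benefit as $\beta\to1$. The quantity $g$ is continuous in $\beta$. So is $W$, which is the maximum of a jointly continuous function over a fixed compact set of lotteries. Both bounds therefore pass to $\beta=1$. ∎

*Proof of Corollary 1.* The relations $f_t=\mathbb E[a_t\Delta_{s_t}]$ and $A_{t+1}=\lambda A_t+f_t$ remain true under full observation. For a restorative arm, $\langle f_t\rangle\le\Delta_0r\le cr/y$. Thus (6) holds with $g=1/y_{\min}$. The rest of the proof used only (6) and $\sum_n r_n\le k$. ∎

## Appendix C: Proofs of Theorems 3 and 4

If $d=0$, then $f_t=c\,\mathbb Ea_t$, so neither replay nor resampling changes the benefit. Assume $d>0$. Write $z^\pm=\max\{\pm z,0\}$ and set
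$$\kappa=\frac{d}{1-\sigma},\qquad\psi(z)=\kappa z^- .$$
By (1), $\sigma<\mu$. Hence $d+\sigma<\lambda<1$ and $d\le\kappa<1$.

A passive day multiplies $\psi(z)$ by $\lambda$. After a visit at $z$, the expected value of $\psi$ is $\kappa\sigma(y-z)$. Since $c+\kappa\sigma y=\gamma c$ and $d+\kappa\sigma=\kappa$, we have
$$(c-dz)+\kappa\sigma(y-z)-\psi(z)=\gamma c-\kappa z^+ . \tag{9}$$

*Proof of Theorem 3.* Under $\pi$, let $r_t=\mathbb Ea_t$ and $\Psi_t=\mathbb E\psi(z_t)\ge0$. By (9), $\kappa<1$ and (1),
$$f_t+\Psi_{t+1}-\Psi_t\le\gamma c\,r_t,\qquad A_t+\Psi_t\le\mathbb Ez_t^+\le y\le c/d. \tag{10}$$

Under resampling, the action on day $t$ is independent of the state on day $t$. The daily benefit $B_t$ of the resampled policy therefore satisfies
$$B_{t+1}=\lambda B_t+f'_t,\qquad f'_t=r_t(c-dB_t).$$
Put $R=1+\gamma$ and
$$D_T=RF'_T-F_T-\Psi_T,\qquad C_T=\sum_{t<T}(RB_t-A_t).$$
Summing (2) gives $F_T=A_T+(1-\lambda)\sum_{t<T}A_t$, and likewise for $F'_T$. Hence
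$$D_T=RB_T-A_T-\Psi_T+(1-\lambda)C_T. \tag{11}$$

We prove by induction that $C_T\ge0$ and $D_T\ge0$. Both vanish at $T=0$. Suppose both are nonnegative at $T$. By (11),
$$C_{T+1}=\lambda C_T+D_T+\Psi_T\ge0.$$
By (10) and (11), $RB_T\le D_T+c/d$. Using the first inequality in (10), we then obtain
$$D_{T+1}-D_T\ \ge\ Rr_T(c-dB_T)-\gamma cr_T\ =\ r_T(c-dRB_T)\ \ge\ -r_Td\,D_T .$$
Since $r_Td<1$, it follows that $D_{T+1}\ge0$. Thus $F_T\le RF'_T$ for all $T$, and Lemma 1 applies.

For an NIB arm, $z_t\ge0$, so $f_t\le cr_t$. Suppose $2B_t\ge A_t$. Using $\lambda-r_td>0$ and $dA_t\le c$, we get
$$2B_{t+1}\ge(\lambda-r_td)A_t+2cr_t\ge\lambda A_t+cr_t\ge A_{t+1}.$$
The daily statement follows by induction. ∎

*Proof of Theorem 4.* Use the coupling of Appendix A and normalize:
$$Z=\frac{dz}{c}\le1,\qquad U=\frac{de}{c}\in[0,1],\qquad I=\kappa Z^- .$$
Define the potential
$$\Phi=U(2-Z)+2(1-U)I .$$
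It is nonnegative and starts at zero. We claim that, conditionally on the simulated history, one step with action $a$ satisfies
$$\mathbb E\Phi_{\rm next}-\Phi+a\,d(1-Z)\ \le\ a\,(1+2\gamma)\,d(1-U). \tag{12}$$
We have $f_t=c\,\mathbb E[a_t(1-Z_t)]$ and $f'_t=c\,\mathbb E[a_t(1-U_t)]$. Summing (12) therefore gives $F_T\le(1+2\gamma)F'_T$, and Lemma 1 proves the theorem.

Both cases of (12) use the identity
$$\lambda U(2-\lambda Z)-U(2-Z)=-(1-\lambda)\,U\,[2-(1+\lambda)Z]. \tag{13}$$

**Passive step.** Each of $U,Z,I$ is multiplied by $\lambda$. The first term of $\Phi$ changes by (13). The second changes by
$$2I(1-\lambda)\big[(1+\lambda)U-1\big]\le(1-\lambda)\,U\cdot2\lambda I .$$
Since $Z\le1$, we have $2\lambda I\le(1+\lambda)Z^-\le2-(1+\lambda)Z$. Hence $\Phi$ does not increase.

**Active step.** The next value of $U$ is $U'=\lambda U+d(1-U)$. The expected next values of $Z$ and $I$ are
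$$\bar Z=\lambda Z+d(1-Z),\qquad \bar I=\kappa\sigma\,\frac{d(y-z)}{c}\le\mu(1-Z).$$
Thus $\mathbb E\Phi_{\rm next}=U'(2-\bar Z)+2(1-U')\bar I$.

By (13) and the inequality $2-(1+\lambda)Z\ge(1+\lambda)(1-Z)$,
$$U'(2-\bar Z)-U(2-Z)\le d(1-U)(2-\bar Z)-(1-\lambda^2+\lambda d)\,U(1-Z).$$
Since $1-U'\le(1-U)+(1-\lambda)U$,
$$2(1-U')\bar I-2(1-U)I\le2(1-U)(\bar I-I)+2\mu(1-\lambda)\,U(1-Z).$$
Add these two inequalities to the identity $d(1-Z)=d(1-U)(1-Z)+dU(1-Z)$. The total coefficient of $U(1-Z)$ is
$$(1-\lambda)(d+2\mu-1-\lambda)=-(1-\lambda)(1-\mu)<0.$$
So the left side of (12) is at most
$$(1-U)\Big[\,2\big(d(1-Z)+\bar I-I\big)+d+d(Z-\bar Z)\Big].$$
Multiplying (9) by $d/c$ gives $d(1-Z)+\bar I-I=\gamma d-\kappa Z^+$. Also $Z-\bar Z=(1-\mu)Z-d\le Z^+$ and $d\le\kappa$. The bracket is therefore at most $(1+2\gamma)d$, which proves (12). ∎

## Appendix D: Proof of Theorem 5

There is nothing to prove if $\gamma_\beta=1$, so assume $\sigma>0$ and $d\ne0$. By Lemma 2, every blind policy has total benefit at most $c_\beta/(1-\beta\lambda)$. This extends to $\beta=1$ by the limit used in Appendix B.

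Call state $0$ the *target* if $d>0$, and state $1$ the target if $d<0$. Visit the arms in cyclic order, moving on exactly when the observed state is not the target. An arm that has just been reached is either unvisited or was last visited at least $N$ days ago. It therefore has $|z|\le\lambda^{N-1}$.

Let $p_t$ be the probability of observing the target on day $t$. For $d>0$,
$$p_0=y,\qquad p_{t+1}=y+\sigma p_t+O(\lambda^{N-1}).$$
For $d<0$,
$$p_0=x,\qquad p_{t+1}=x+h_1p_t+O(\lambda^{N-1}).$$
The errors are uniform in $t$. As $N\to\infty$, the discounted or average value of $p_t$ thus tends to $y/(1-\beta\sigma)$ or $x/(1-\beta h_1)$, respectively. The corresponding total effect per day tends to
$$c+\frac{d\beta\sigma y}{1-\beta\sigma}\qquad\text{or}\qquad c+\frac{|d|\beta xh_1}{1-\beta h_1}.$$
As computed in Lemma 2, each equals $\gamma_\beta c_\beta$. By (2), the benefit tends to $\gamma_\beta c_\beta/(1-\beta\lambda)$. ∎

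## Appendix E: Proof of Theorem 6

The upper bounds are Theorems 1–4. A lower bound in one column of Table 1 also holds in the columns to its right. The last row inherits its lower bounds from the two rows above it.

We use the following family of restorative arms. For $x\in(0,1)$ and $\epsilon,\eta>0$ with $\epsilon+\eta<1$, let
$$P^p_{0,1}=\eta x,\qquad P^p_{1,0}=\eta y,\qquad\Delta_1=\epsilon\eta y,\qquad\Delta_0=\epsilon+\Delta_1. \tag{14}$$
These arms satisfy the assumptions of Section 2, with
$$\lambda=1-\eta,\quad d=\epsilon,\quad\mu=1-\eta-\epsilon,\quad c=\epsilon y(1+\eta),\quad\gamma=1+\frac{\sigma}{(1+\eta)(1-\sigma)} .$$

In E.1 and E.2 we take $x=\max\{1-1/g,\epsilon\}$. Then $\sigma\le x-\epsilon\le1-1/g$, so $\gamma\le g$, and the arm is NIB if $g=1$. Also $y\to1/g$ as $\epsilon\to0$.

### E.1 Restorative arms with a fixed budget: $1+g$

Take $N$ copies of (14), with $k=1$ and $\eta=\epsilon/(Ny)$. We let $\epsilon\to0$ and then $N\to\infty$.

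**Blind policies.** Fix a schedule and an arm. Put $U_t=de_t/c$ and $u_t=\eta U_t/(1-U_t)$. By (3) and induction, $U_t\le\epsilon/(\epsilon+\eta)$, so $0\le u_t\le\epsilon$. Moreover,
$$\frac{1-U_{t+1}}{1-U_t}=1-a_t\epsilon+u_t\ge(1-a_t\epsilon)(1+u_t).$$
The product of the left sides over $t<T$ is $1-U_T\le1$. Take logarithms, and use $\log(1+u_t)\ge u_t/(1+\epsilon)$ and $-\log(1-\epsilon)\le\epsilon/(1-\epsilon)$. This gives
$$\sum_{t<T}u_t\le\frac{1+\epsilon}{1-\epsilon}\,\epsilon\sum_{t<T}a_t .$$

Let $\bar U$ be the mean of $U_t$ over the arms, the days $t<T$ and the random schedule. Jensen's inequality and the budget give
$$\frac{\bar U}{1-\bar U}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\epsilon}{\eta N}=\frac{1+\epsilon}{1-\epsilon}\,y .$$
Since $e_t=y(1+\eta)U_t$, every blind policy has average benefit per arm at most $y^2/(1+y)+o(1)$.

**An observing policy.** Cycle through the arms, staying with each until it is observed good. The latent states and the position in the cycle form a finite irreducible Markov chain. We may therefore compute the average benefit in its stationary law.

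Let $M_t$ be the number of bad arms. Let $\chi_t$ indicate that the arm visited on day $t$ is good. Given the present state, the expected change of $M_t$ is at most
$$\eta(Ny-M_t)-\epsilon(1-\chi_t)=-\eta M_t+\epsilon\chi_t .$$
The arms move conditionally independently, and the expected number that change state is at most $p=N\eta+\epsilon=\epsilon(1+1/y)$. Hence $\mathbb E(M_{t+1}-M_t)^2\le p+p^2$.

If $M_t>0$ and no state has changed in the last $N$ steps, then the policy has reached a bad arm and stayed there. Thus $\Pr(M_t>0,\chi_t=1)\le Np$, and $\mathbb E[M_t\chi_t]\le N^2p$. Stationarity now gives
$$0=\mathbb E[M_{t+1}^2-M_t^2]\le-2\eta\,\mathbb EM_t^2+2\epsilon N^2p+p+p^2 .$$
Since $p/(2\eta)=N(1+y)/2\le N$, we obtain $\mathbb EM_t^2\le N+o(1)$ as $\epsilon\to0$. The average benefit per arm is therefore
$$y-\mathbb EM_t/N\ \ge\ y-N^{-1/2}-o(1).$$
In the limit, the gap is at least $(1+y)/y=1+g$.

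### E.2 Restorative arms with arbitrary constraints: $1+2g$

**A policy whose replay loses the full factor.** Take one arm of the form (14). Divide the horizon into $J$ blocks of $L$ days, and set $\eta=\theta/L$ with $\theta>0$. From the start of each block, $\pi$ visits daily until it observes the good state or the block ends. Call these visits a *burst*. We take limits in the order $L\to\infty$, $\epsilon\to0$, $J\to\infty$, $\theta\to0$.

Burst lengths have geometric tails uniformly in $L$, so the expected effects converge as $L\to\infty$. In the limit, a visit leaves a good arm good and cures a bad arm with probability $\epsilon$. Between bursts, the centered belief is multiplied by $e^{-\theta}$.

The simulated arm is then good at the end of each burst. In every block after the first, it starts bad with probability $p=y(1-e^{-\theta})$, independently of the earlier bursts. The burst length $\ell$ is $1$ if the arm starts good. Otherwise $\ell-1$ is geometric on $\{1,2,\dots\}$ with mean $1/\epsilon$. The expected effect of $\pi$ in the block is therefore $p$.

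Under replay, a burst multiplies the probability that the real arm is bad by $(1-\epsilon)^\ell$. The effect of the burst is the resulting decrease. As $\epsilon\to0$,
$$\mathbb E(1-\epsilon)^\ell=(1-\epsilon)\Big(1-p+p\,\frac{1-\epsilon}{2-\epsilon}\Big)\longrightarrow1-\frac p2 .$$
Let $b_j$ be the limiting probability that the real arm is bad at the start of block $j$. By independence of the bursts, for $j\ge2$ the replay has effect $pb_j/2$ in block $j$, and
$$b_{j+1}=p+e^{-\theta}(1-p/2)\,b_j .$$
Hence $b_j\to b=y/(1+ye^{-\theta}/2)$.

By (2), $\eta S_T=F_T-\lambda A_T$, where $0\le A_T\le1$. As $J\to\infty$, the ratio of benefits thus has the same limit as the ratio of cumulative effects, namely
$$\frac{p}{pb/2}=\frac2y+e^{-\theta}=2g+e^{-\theta}.$$
This tends to $1+2g$ as $\theta\to0$.

**From replay to an adaptivity gap.** Fix finite parameters for which the ratio is close to $1+2g$, and let $T=JL$. Let $v(a)$ be the benefit of a fixed one-arm schedule $a\in\{0,1\}^T$, and let $\bar v$ be the benefit of the replay of $\pi$.

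Take $N$ copies of the arm and $\delta>0$. Allow exactly the schedules satisfying
$$\sum_nv(a(n))\le N(\bar v+\delta).$$
This constraint is closed under removing visits, since $v$ is monotone. Every feasible blind policy earns at most $N(\bar v+\delta)$.

Now run $\pi$ independently on all arms. Stop all visits for good if the next day's visits, followed by no further visits, would violate the constraint. This policy is feasible. By monotonicity, it stops only if the complete unstopped schedule violates the constraint. By the law of large numbers, this has probability $o(1)$ as $N\to\infty$.

The policy therefore earns $N(V(\pi)-o(1))$. Letting $N\to\infty$ and then $\delta\to0$ gives gaps approaching at least $V(\pi)/\bar v$, as required.

### E.3 Preventive NIB arms with daily budgets

Fix $\mu\in(0,1)$ and a small $\epsilon>0$. Let
$$P^p_{0,1}=\epsilon-\epsilon^2,\quad P^p_{1,1}=2\epsilon-\epsilon^2,\quad P^a_{0,1}=\epsilon,\quad P^a_{1,1}=\epsilon+\mu .$$
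Then $x=\lambda=\epsilon$, $\sigma=0$, $c=\mu\epsilon$ and $\Delta_1=\mu-\epsilon+\epsilon^2$. The arm is preventive and NIB. Take $N$ copies and horizon $T$. Allow $N$ visits on day $0$ and at most $2\epsilon N$ visits on each later day.

A blind policy has $e_t\le c/(1-\mu)$. Its visits therefore have effect $c$ on day $0$ and at most $c/(1-\mu)$ afterwards. Since $S_T\le F_T/(1-\lambda)$, its benefit per arm is at most
$$\frac{\mu\epsilon}{1-\epsilon}\Big(1+\frac{2\epsilon T}{1-\mu}\Big).$$

An observing policy can visit every arm on day $0$, and then revisit the arms that have been good at all visits so far. It stops if more than $2\epsilon N$ arms are good on day $0$, an event of probability $o(1)$ as $N\to\infty$. Since $S_T\ge F_T$, its benefit per arm is at least
$$\epsilon\Delta_1\sum_{t<T}\mu^t-o(1).$$
Let $N\to\infty$, then $\epsilon\to0$, then $T\to\infty$. The ratio of the two bounds tends to $1/(1-\mu)$. Since $\mu<1$ was arbitrary, this proves the infinite entries.

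### E.4 The remaining fixed-budget entries

For the first row, use (14) with $\epsilon=1-\bar\mu-\eta$, so that $\mu=\bar\mu$. As $\eta\to0$ and $x\to1$, we have $\sigma\to\bar\mu$ and $\gamma\to1/(1-\bar\mu)$. Theorem 5 gives the lower bound.

For the preventive row, Theorem 5 reduces the claim to finding a preventive arm with $\gamma=g$. Fix $\lambda$, set $\Delta_0=x^2$ and $P^a_{1,0}=(1-\lambda)/2$, and let $x\to0$. These arms are preventive for small $x$, and
$$\frac{c}{x|d|}\to1,\qquad\frac{\sigma}{x}\to\lambda,\qquad\frac{y-h_1}{1-h_1}\to1 .$$
Hence $\gamma\to1/(1-\lambda)$, which can be arbitrarily large. The preventive arms form a convex set of transition probabilities. The function $\gamma$ is continuous on this set and equals $1$ on the arms of E.3. It therefore takes every value in $[1,\infty)$. ∎
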